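# SELF-SCALED BARRIERS FOR SEMIDEFINITE PROGRAMMING: A PROOF BY COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hauser's theorem that every self-scaled barrier functional for the cone $\Sigma_+$ of real symmetric positive semidefinite matrices has the form $X\mapsto -c_1\ln\det X+c_0$ with $c_1>0$. The proof starts from the definition and uses only calculus and linear algebra. Its main step applies the first-order condition for a minimum twice and adds the two equations. Scaling points, the structure of $\mathrm{Aut}(\Sigma_+)$ and Lie theory are not needed. The argument covers every logarithmically homogeneous $\mathcal C^3$ function on the interior of $\Sigma_+$ whose Hessians map $\Sigma_+$ onto itself. We also derive the other two formulations of the theorem, and we extend the argument to symmetric cones with the help of standard facts on Euclidean Jordan algebras.

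**Key words.** semidefinite programming, self-scaled barrier functionals, complementarity, symmetric cones.

**AMS subject classification.** Primary: 90C22, 90C25. Secondary: 52A41, 90C51.

## 1 Introduction

### 1.1 The Classification Theorem and Its Proofs

Nesterov and Todd [10] introduced self-scaled barriers as an axiomatic basis for long-step primal-dual interior-point methods. Hauser [5, Theorem 3.5] proved that on the positive semidefinite cone every such barrier is a positive multiple of $-\ln\det$ plus a constant. The classification for all symmetric cones followed in the work of Hauser and Lim [7], Hauser and Güler [6], and Schmieta [12].

The most elementary earlier proof that we know is the streamlined version of Hauser's argument in [7, Section 2]. It has four stages.

1. Rothaus' polar decomposition theorem shows that each Hessian of the barrier is a congruence.
2. The existence and uniqueness of scaling points, together with the fundamental formula, express all the Hessians through one matrix. They also show that a certain family of rotations fixes this matrix.
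3. A Lie algebra computation shows that these rotations generate $\mathcal{SO}(n)$ as a closed group.
4. A bound on the Newton step removes the linear term left after integration.

According to the accounts in [6, 7], the three proofs for general symmetric cones also depend on the fundamental formula, and on a theorem of Koecher that generalises the third stage.

The proof below needs none of these stages. It examines the second and third derivatives at a single point, and finds that every rank-one projector is an eigenvector of the Hessian at the identity matrix. It occupies Sections 2 and 3 and invokes no earlier theorem on self-scaled barriers or on cone automorphisms.

Several ingredients have precedents. Lemma 2.1 is due to Nesterov and Todd [10], and we reprove it. Lemma 2.3 is an infinitesimal counterpart of their result on orthogonal boundary directions [10, Theorem 5.1]. The same first-order principle underlies the theory of cross-positive and Lyapunov-like transformations [13, 3]. Dahl, Tunçel and Vandenberghe [1, Lemma 4.2], building on Nesterov and Todd, pull back a supporting functional by an inverse Hessian, as we do. They use it to find a generalised eigenvector of two Hessians of one barrier. What we believe to be new is Proposition 2.4 and the deduction of the classification from it.

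Two further lines of work are related but are not used here. Walsh [14] describes the order anti-isomorphisms of open cones that are homogeneous of degree $-1$, and the negative gradient of a self-scaled barrier is such a map. Hildebrand [8] characterises weighted log-determinant barriers by the parallelism of their first and third derivatives.

### 1.2 Self-Scaled Barriers on Self-Dual Cones

Let $(E,\langle\cdot;\cdot\rangle)$ be a Euclidean space of positive dimension, and let $K\subset E$ be a self-dual cone:
$$K=\{s\in E:\langle x;s\rangle\ge0\quad\forall x\in K\}.$$
Such a cone is closed and convex, contains no line, and has non-empty interior $K^\circ$. We write $\mathrm{Aut}(K)$ for the group of invertible linear maps $\theta$ of $E$ with $\theta K=K$. For $H\in\mathcal C^3(K^\circ,\mathbb R)$ we regard $H'(x)$ as a vector, $H''(x)$ as a self-adjoint operator, and $H'''(x)$ as a symmetric trilinear form.

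A convex function $H$ on $K^\circ$ is a *barrier* if it tends to $+\infty$ at every boundary point of $K$. A function $H$ is *$\nu$-logarithmically homogeneous* if
$$H(tx)=H(x)-\nu\ln t\qquad\forall x\in K^\circ,\ t>0.\tag{1.1}$$
For a barrier this forces $\nu>0$, as one sees by letting $t\to0$. Differentiating (1.1) in $t$ at $t=1$, and then twice in $x$, gives Euler's identities
$$\langle H'(x);x\rangle=-\nu,\qquad H''(x)x=-H'(x),\tag{1.2}$$
$$H'''(x)[x,a,b]=-2\langle a;H''(x)b\rangle\qquad\forall a,b\in E.\tag{1.3}$$

The dual of a $\nu$-logarithmically homogeneous barrier is the convex function
$$H_\sharp(s):=\sup\{-\langle x;s\rangle-H(x):x\in K^\circ\},\qquad s\in K^\circ.$$
It is finite. Indeed, the convex function $H$ has a lower bound $m$ on the bounded set $\{x\in K^\circ:\langle x;s\rangle=1\}$, so $H_\sharp(s)\le\sup_{t>0}(\nu\ln t-t)-m$.

**Definition 1.1 (Nesterov–Todd).** Let $H\in\mathcal C^3(K^\circ,\mathbb R)$ be a self-concordant [9], $\nu$-logarithmically homogeneous barrier. It is *self-scaled* if, for all $x,w\in K^\circ$,

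i) $H''(w)x\in K^\circ$, and

ii) $H_\sharp\big(H''(w)x\big)=H(x)-2H(w)-\nu$.

The self-concordance inequality plays no part in Sections 2 and 3.

### 1.3 Matrix Notation

Let $\Sigma$ be the space of real symmetric $n\times n$ matrices, $n\ge1$, with inner product $A\bullet B:=\operatorname{tr}(AB)$. The positive semidefinite matrices form a self-dual cone $\Sigma_+$, whose interior $\Sigma_{++}$ consists of the positive definite matrices. On $\Sigma_{++}$ the gradient of $\ln\det X$ is $X^{-1}$.

For $A,B\in\Sigma_+$, the number $A\bullet B$ is the squared Frobenius norm of $A^{1/2}B^{1/2}$. Hence
$$A,B\in\Sigma_+,\quad A\bullet B=0\quad\Longrightarrow\quad AB=0.\tag{1.4}$$

## 2 Hessians and Complementary Pairs

In this section $K$ is any self-dual cone. We first extract the only consequence of conditions i) and ii) that we need.

**Lemma 2.1 (Nesterov–Todd).** *If $H$ is a self-scaled barrier for $K$, then $H''(w)\in\mathrm{Aut}(K)$ for every $w\in K^\circ$.*

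*Proof.* Put $L:=H''(w)$. By i), $LK^\circ\subseteq K^\circ$. Suppose that $Lz\in K^\circ$ for some $z\notin K^\circ$. Then $L$ maps the segment $[w,z]$ into $K^\circ$, and on this segment the convex function $H_\sharp\circ L$ is at most the larger of its endpoint values. By ii), $H$ is bounded above on $[w,z]\cap K^\circ$. But this set is a segment ending at a boundary point of $K$, which contradicts the barrier property.

Thus $Lz\in K^\circ$ if and only if $z\in K^\circ$. If $Lh=0$, then the line $w+\mathbb Rh$ lies in $K^\circ$, so $h=0$. Therefore $L$ is invertible and $LK^\circ=K^\circ$. Taking closures gives $LK=K$. $\square$

**Definition 2.2.** A function $H\in\mathcal C^3(K^\circ,\mathbb R)$ is *$\nu$-admissible* if it satisfies (1.1) and $H''(x)\in\mathrm{Aut}(K)$ for all $x\in K^\circ$.

By Lemma 2.1, self-scaled barriers are admissible.

**Lemma 2.3.** *Let $H$ be admissible, $x\in K^\circ$ and $a,b\in K$. If $\langle H''(x)a;b\rangle=0$, then $H'''(x)[a,b,h]=0$ for all $h\in E$.*

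*Proof.* The function $y\mapsto\langle H''(y)a;b\rangle$ is non-negative on the open set $K^\circ$ and is zero at $x$. Its derivative at $x$ therefore vanishes. $\square$

The next proposition is the main step of the proof.

**Proposition 2.4.** *Let $H$ be admissible. If $p,q\in K$ satisfy $\langle p;q\rangle=0$ and $x:=p+q\in K^\circ$, then*
$$\big\langle H''(x)^{-1}p;\,q\big\rangle=0.$$

*Proof.* The vectors $a:=H''(x)^{-1}p$ and $b:=H''(x)^{-1}q$ lie in $K$, and
$$\langle H''(x)a;q\rangle=\langle p;q\rangle=0,\qquad\langle H''(x)b;p\rangle=\langle q;p\rangle=0.$$
Lemma 2.3 gives $H'''(x)[a,q,b]=0$ and $H'''(x)[b,p,a]=0$. Adding these equations and using the symmetry of $H'''(x)$, we obtain
$$0=H'''(x)[p+q,a,b]\overset{(1.3)}{=}-2\langle a;H''(x)b\rangle=-2\langle a;q\rangle.\qquad\square$$

## 3 Self-Scaled Barriers for the Positive Semidefinite Cone

### 3.1 The Derivatives at the Identity

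**Proposition 3.1.** *If $H$ is $\nu$-admissible on $\Sigma_{++}$, then $H'(I)=-\frac\nu nI$.*

*Proof.* Put $M:=H''(I)^{-1}$. For a unit vector $u\in\mathbb R^n$, let $P:=uu^T$ and $A:=M[P]\in\Sigma_+$. Proposition 2.4, applied to $P$ and $I-P$, gives $A\bullet(I-P)=0$. By (1.4) we have $A=AP$, and transposition gives $A=PA$. Hence
$$M[P]=PAP=(u^TAu)\,P.$$

Every rank-one projector is thus an eigenvector of the self-adjoint operator $M$. Since $uu^T\bullet vv^T=(u^Tv)^2$, the projectors $uu^T$ and $vv^T$ have the same eigenvalue whenever $u^Tv\ne0$. If $u^Tv=0$, the same conclusion follows by comparing both $u$ and $v$ with $(u+v)/\sqrt2$.

The rank-one projectors span $\Sigma$, so $M$ is a multiple of the identity operator. Write $H''(I)=\lambda\,\mathrm{id}$. Then (1.2) gives $H'(I)=-\lambda I$ and $\lambda n=\nu$. $\square$

### 3.2 Self-Scaled Barriers are Log-Determinants

**Theorem 3.2.** *Every $\nu$-admissible function $H$ on $\Sigma_{++}$ satisfies*
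$$H(X)=-\frac\nu n\ln\det X+H(I)\qquad\forall X\in\Sigma_{++}.$$
*In particular (Hauser [5]), every self-scaled barrier functional for $\Sigma_+$ equals $-c_1\ln\det+c_0$ for some $c_1>0$ and $c_0\in\mathbb R$.*

*Proof.* Fix $X\in\Sigma_{++}$. The map $\theta:Y\mapsto X^{1/2}YX^{1/2}$ is self-adjoint and belongs to $\mathrm{Aut}(\Sigma_+)$. The function $G:=H\circ\theta$ satisfies (1.1), and
$$G''(Y)=\theta\circ H''(\theta Y)\circ\theta\in\mathrm{Aut}(\Sigma_+).$$
So $G$ is $\nu$-admissible, and Proposition 3.1 gives $X^{1/2}H'(X)X^{1/2}=G'(I)=-\frac\nu nI$. That is,
$$H'(X)=-\frac\nu nX^{-1}.\tag{3.1}$$
Hence $H+\frac\nu n\ln\det$ has zero gradient on the convex set $\Sigma_{++}$ and is constant. Finally, a self-scaled barrier is $\nu$-admissible by Lemma 2.1, and it has $\nu>0$. $\square$

## 4 Implications and Extensions

The proof of the main theorem is complete. Hauser states his result in two further ways, and both follow without a description of $\mathrm{Aut}(\Sigma_+)$.

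**Corollary 4.1.** *Let $H$ be a self-scaled barrier functional for $\Sigma_+$.*

*i) For every $\theta\in\mathrm{Aut}(\Sigma_+)$, the difference $H\circ\theta-H$ is constant. The constant is zero if $\theta$ is orthogonal; that is, $H$ is isotropic.*

*ii) If $U$ is the universal barrier of $\Sigma_+$, then $H=\alpha U+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$.*

*Proof.* i) By self-duality, the adjoint $\theta^*$ also lies in $\mathrm{Aut}(\Sigma_+)$. The Hessians of $H\circ\theta$ are $\theta^*\circ H''(\theta X)\circ\theta$, so $H\circ\theta$ is admissible with the same $\nu$ as $H$. By Theorem 3.2, $H\circ\theta=H+C$ for a constant $C$. An orthogonal $\theta$ maps the set $\{X\in\Sigma_{++}:X\bullet X=1\}$ onto itself. On this set $\det X\le1$, so $H$ has a finite infimum there. Taking infima gives $C=0$.

ii) Güler [4] showed that $U$ is, up to an additive constant, a positive multiple of $\ln\varphi$, where $\varphi(X):=\int_{\Sigma_+}e^{-X\bullet S}\,dS$. The substitution $S=X^{-1/2}YX^{-1/2}$ gives $\varphi(X)=(\det X)^{-(n+1)/2}\varphi(I)$. The claim now follows from Theorem 3.2. $\square$

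Hauser also observes that two continuous derivatives are enough for his theorem. Our argument covers this variant.

**Remark 4.2.** For $H\in\mathcal C^2$, self-concordance is understood as in [11]. It requires
$$(1-r)^2H''(x)\preceq H''(y)\preceq(1-r)^{-2}H''(x)\quad\text{whenever }r:=\langle H''(x)(y-x);y-x\rangle^{1/2}<1.$$
Thus $H''$ is locally Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere. At each point of differentiability the third derivative is symmetric and satisfies (1.3). Lemma 2.1 uses no third derivative, and the derivation of (3.1) uses $H'''$ only at the point $X$. So (3.1) holds almost everywhere, and by continuity everywhere. Therefore $H=-\frac\nu n\ln\det+H(I)$ for self-scaled barriers of class $\mathcal C^2$ as well.

Since Section 2 applies to every self-dual cone, it also yields the general classification formula of [6, Theorem 5.5] and [12]. Let $E=E_1\oplus\dots\oplus E_m$ be a Euclidean Jordan algebra with simple ideals $E_j$, unit $e$ and the trace inner product. Its cone of squares $K$ is self-dual, and every symmetric cone arises in this way. For $x=x_1+\dots+x_m\in K^\circ$, put $F_j(x):=-\ln\det_jx_j$, where $\det_j$ is the determinant of $E_j$. We use the following standard facts [2, Chapters II–IV].

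a) If $p$ is a primitive idempotent, then $p$ and $e-p$ are orthogonal elements of $K$. Every element of $K$ orthogonal to $e-p$ is a multiple of $p$.

b) The primitive idempotents of $E_j$ span $E_j$ and form a connected set.

c) Each $F_j$ is logarithmically homogeneous, and $F_j'(x)=-x_j^{-1}\in E_j$. The quadratic representation $\theta$ of $x^{1/2}$ is a self-adjoint element of $\mathrm{Aut}(K)$. It preserves each $E_j$ and satisfies $\theta e=x$ and $\theta^{-2}=\sum_jF_j''(x)$.

**Theorem 4.3.** *For a symmetric cone $K$ as above, every admissible function on $K^\circ$, and hence every self-scaled barrier for $K$, has the form $H=c_0+\sum_{j=1}^mc_jF_j$ with $c_0\in\mathbb R$ and $c_1,\dots,c_m>0$.*

*Proof.* By Proposition 2.4 and a), every primitive idempotent $p$ is an eigenvector of $H''(e)^{-1}$, and hence of $H''(e)$. The eigenvalue is positive because $H''(e)\in\mathrm{Aut}(K)$. It depends continuously on $p$ and takes finitely many values. By b), $H''(e)$ is therefore a positive scalar on each $E_j$.

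Apply this conclusion to the admissible function $H\circ\theta$, with $\theta$ as in c). We obtain numbers $c_j(x)>0$ such that
$$H''(x)=\sum_jc_j(x)F_j''(x),\qquad H'(x)=\sum_jc_j(x)F_j'(x),$$
where the second equation follows from the first by (1.2). The vectors $F_j'(x)$ are non-zero and mutually orthogonal, so the second equation shows that the $c_j$ are differentiable. Differentiating it in a direction $h$ and comparing with the first gives
$$\sum_j\langle c_j'(x);h\rangle\,F_j'(x)=0.$$
Hence every $c_j$ is constant, and integration finishes the proof. $\square$

## 5 Concluding Remarks

Condition ii) of Definition 1.1 was used once, to show that the Hessians map the cone onto itself and not merely into itself. This distinction is essential. For $n\ge2$, consider the logarithmically homogeneous self-concordant barrier
$$H(X)=-\ln\det X-\ln\operatorname{tr}X.$$
Its Hessian is
$$H''(X)[Y]=X^{-1}YX^{-1}+\frac{\operatorname{tr}Y}{(\operatorname{tr}X)^2}\,I,$$
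so it satisfies condition i). Yet $H$ is not of the form given in Theorem 3.2. Surjectivity is what places the vectors $a$ and $b$ of Proposition 2.4 in the cone, where Lemma 2.3 applies to them.

## References

[1] J. Dahl, L. Tunçel and L. Vandenberghe. New complexity bounds for primal-dual interior-point algorithms in conic optimization. arXiv:2509.10263, 2025, revised 2026.

[2] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[3] M. S. Gowda and J. Tao. On the bilinearity rank of a proper cone and Lyapunov-like transformations. *Mathematical Programming*, 147:155–170, 2014.

[4] O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21:860–885, 1996.

[5] R. A. Hauser. Self-scaled barriers for semidefinite programming. Numerical Analysis Report DAMTP 2000/NA02, University of Cambridge, March 2000.

[6] R. A. Hauser and O. Güler. Self-scaled barrier functions on symmetric cones and their classification. *Foundations of Computational Mathematics*, 2:121–143, 2002. Numbering as in arXiv:math/0103196.

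[7] R. A. Hauser and Y. Lim. Self-scaled barriers for irreducible symmetric cones. *SIAM Journal on Optimization*, 12:715–723, 2002. Numbering as in arXiv:math/0104020.

[8] R. Hildebrand. Hessian potentials with parallel derivatives. arXiv:1303.7366, 2013.

[9] Yu. E. Nesterov and A. S. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

[10] Yu. E. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22:1–42, 1997.

[11] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization.* SIAM, Philadelphia, 2001.

[12] S. H. Schmieta. Complete classification of self-scaled barrier functions. Technical report, Department of IEOR, Columbia University, July 2000.

[13] H. Schneider and M. Vidyasagar. Cross-positive matrices. *SIAM Journal on Numerical Analysis*, 7:508–519, 1970.

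[14] C. Walsh. Gauge-reversing maps on cones, and Hilbert and Thompson isometries. arXiv:1312.7871.
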